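\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Kuramoto model on acyclic graphs beyond synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When coupled oscillators fail to synchronize, it is usually unknown whether they have mean frequencies, and whether these depend on the initial phases.
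We answer both questions for the Kuramoto model on acyclic oriented graphs, with arbitrary signed weights and Lebesgue-almost all natural frequencies.
Almost every trajectory converges exponentially to a typical trajectory of a single ergodic measure, so that time averages, mean frequencies and Lyapunov exponents exist and are almost everywhere constant.
No oriented graph containing a cycle has this property for all weights.
If the leaders of an acyclic network are noisy, for instance independent phase diffusions, we prove that for all weights and almost all natural frequencies, the other oscillators forget almost every initial condition exponentially fast.
Two constructions delimit the noiseless result.
At exceptional frequencies, a mean frequency can fail to exist for almost every initial condition.
For suitable weights and a set of frequencies of positive measure, a network of four oscillators has a strange nonchaotic attractor.
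\end{abstract}

\paragraph{Keywords.} Kuramoto model, acyclic graphs, signed graphs, physical measure, mean frequency, reliability, Kotani theory.

\paragraph{AMS subject classifications.} 34D06, 37C40, 37H15, 34L40

\section{Introduction}
The Kuramoto model \cite{Kur,Str} describes $n$ phase oscillators with natural frequencies $\omega_i$ and coupling weights $a_{ij}$,
\begin{align}\label{eq:main}
\dot\theta_i&=\omega_i-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\,, & i&\in\{1,\dots,n\}\,.
\end{align}
For finite $n$, most of its rigorous theory concerns synchronous states, in which all oscillators turn at the same speed.
Outside that regime, one usually describes a network by its mean frequencies $\lim_{t\to\infty}\theta_i(t)/t$ and by the time average of an order parameter.
This description presupposes that the limits exist and that they do not depend on the initial phases.
Neither is guaranteed, and simulations show chaos already for four oscillators \cite{PMT}.

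Acyclic, or feedforward, networks are a natural class in which to look for a global theory.
Following the local results of \cite{HL}, Delabays, Jacquod and D\"orfler \cite{DJD} gave conditions for almost global synchronization of such networks, with weights of any sign.
They also observed that synchronization requires all leaders to have the same natural frequency, and every other natural frequency to differ from it by at most the weighted out-degree.
Their theory therefore concerns a small set of frequency vectors, which has measure zero as soon as there are two leaders.

For general frequencies, the closest work we know is that of Lin, Shea-Brown and Young \cite{LSY}, on pulse-coupled phase oscillators.
They proved that acyclic networks have nonpositive Lyapunov exponents.
For networks driven by noise, they expected the exponents to be typically negative, a property called \emph{reliability}, and left this open \cite[sect.~3.2]{LSY}.
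For a single oscillator with weak noise, see \cite{TT}.
Nonpositive exponents do not answer the questions above, since skew products with zero exponents can have many ergodic measures and divergent time averages \cite{Fur}.

In this manuscript, we describe the long-time dynamics of every acyclic Kuramoto network, for all weights and almost all natural frequencies.
Theorem~\ref{thm:main} shows that one ergodic measure governs almost all initial conditions.
This is the type of description that Palis \cite{Pal} conjectured for typical dynamical systems, and it holds here without any assumption of weak or strong coupling.
Theorem~\ref{thm:noise} proves a Kuramoto counterpart of the expectation of \cite{LSY}: when all leaders are noisy, the network is reliable for almost all natural frequencies, whatever its depth and weights.

In section~\ref{sec:single}, we study one oscillator with a stationary input.
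Its flow consists of M\"obius maps \cite{MMS}, and we continue its natural frequency to the complex plane, as in \cite{OA}.
This frequency is the spectral parameter of a Dirac operator; a similar link with Schr\"odinger operators was used in \cite{BOA}.
Kotani's theory \cite{Kot} (see \cite{SSB,AK} for extensions) then gives a dichotomy between contraction and rotation, which we reprove in our notation.
To iterate it through a network, we need two more facts: the oscillator and its input are jointly ergodic, and transients of the input do not affect the statistics.
The iteration is carried out in section~\ref{sec:acyclic}.

In section~\ref{sec:tight}, we show that the exceptional frequencies cannot be removed from Theorem~\ref{thm:main}, and that its measurable graphs cannot be replaced by continuous ones.
Attracting discontinuous graphs, called strange nonchaotic attractors, are known for other forced systems \cite{Her,Jae}.
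In section~\ref{sec:cycles}, we allow leading cycles, and we show that the conclusion of Theorem~\ref{thm:main} characterizes acyclic graphs.

\subsection{Definitions and properties}
We use the vocabulary of \cite{DJD}.
The interaction graph has an edge from $i$ to $j$ when $a_{ij}\neq0$.
In that case $j$ is a \emph{child} of $i$, and $j$ influences $i$.
Weights are real, and graphs are finite and \emph{oriented}, meaning that $a_{ij}a_{ji}=0$ for all $i,j$.
A vertex with no child is a \emph{leader}, and the other vertices are \emph{followers}.
We number the vertices of an acyclic graph so that $a_{ij}=0$ for $j\ge i$.
For frequencies and initial phases, ``almost all'' refers to Lebesgue measure.

\subsection{Local order parameter}
Let $z_i=e^{\ii\theta_i}$.
The \emph{local order parameter} of $i$ is $h_i=\sum_ja_{ij}z_j$.
Its modulus $r_i$ is at most the weighted out-degree $d_i^{\rm out}=\sum_j|a_{ij}|$.
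Equation~\eqref{eq:main} takes the two equivalent forms
\begin{align}\label{eq:local}
\dot\theta_i&=\omega_i-\im(\bar h_iz_i)\,, & \dot z_i&=\ii\omega_iz_i+\tfrac12\big(h_i-\bar h_iz_i^2\big)\,.
\end{align}

\subsection{Mean frequencies and attraction}
The \emph{mean frequency} of $i$ is $\Omega_i=\lim_{t\to\infty}\theta_i(t)/t$, for a real lift of $\theta_i$, when the limit exists.
Two functions of time are \emph{asymptotic} if their distance is $O(e^{-\varepsilon t})$ as $t\to\infty$, for some $\varepsilon>0$.

An invariant probability measure $\mu$ on $\T^n$ is \emph{almost globally attracting} if, for every Borel set $G$ with $\mu(G)=1$, almost every trajectory is asymptotic to a trajectory starting in $G$.
When $\mu$ is the Dirac mass at an equilibrium, this is almost global exponential stability in the sense of \cite{DJD}.

\section{A single driven oscillator}\label{sec:single}
A \emph{drive} consists of a continuous flow $T_t$ on a Polish space $X$, an ergodic invariant probability measure $\mu$, and a continuous function $h\colon X\to\mathbb C$ with $|h|\le H$ for some $H\ge1$.
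For $x\in X$ and $\zeta=\omega+\ii\eta$ with $\eta\ge0$, we consider
\begin{align}\label{eq:ric}
\dot z=\ii\zeta z+\tfrac12\big(h-\bar hz^2\big)\,,\qquad h=h(T_tx)\,.
\end{align}
Its solution map $\Phi_t=\Phi_t^{x,\zeta}$ is the M\"obius transformation with matrix $Y_t$, where
\begin{align}\label{eq:lin}
\dot Y=\frac12\begin{pmatrix}\ii\zeta&h\\ \bar h&-\ii\zeta\end{pmatrix}Y\,,\qquad Y_0=I\,.
\end{align}
For real $\zeta$, we have $Y_t\in SU(1,1)$, and $\Phi_t$ is an automorphism of the unit disk.

We use the following facts on the upper half-plane \cite{Gar}.
A holomorphic function with values in a disk or a half-plane has finite vertical limits almost everywhere.
If it is bounded, it is the Poisson integral of these limits, and it is determined by them on any set of positive measure.

\subsection{Complex natural frequencies}
\begin{lemma}\label{lem:weyl}
For $\eta>0$, the limit $m(x,\zeta)=\lim_{t\to\infty}\Phi_t^{T_{-t}x,\zeta}(0)$ exists.
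It is continuous, holomorphic in $\zeta$, and depends on $x$ only through the past input $(h(T_tx))_{t\le0}$.
Moreover,

(i) $t\mapsto m(T_tx,\zeta)$ solves \eqref{eq:ric}, and $\sup_x|m(x,\zeta)|<1$;

(ii) $\Phi_t^{x,\zeta}(z)-m(T_tx,\zeta)\to0$ as $t\to\infty$, uniformly in $x$ and $|z|\le1$;

(iii) $|m|\le H/\eta$, and $\eta\, m(x,\ii\eta)\to h(x)/2$ as $\eta\to\infty$.
\end{lemma}

\begin{proof}
Along a solution, $q=1-|z|^2$ satisfies
\begin{align}\label{eq:q}
\dot q=2\eta|z|^2-\re(\bar hz)\,q\,.
\end{align}
In the closed disk, $\dot q\ge2\eta-(2\eta+H)q$.
The disk is thus forward invariant, and $q\ge c(\eta)>0$ for $t\ge1$.
For two distinct solutions in the disk, $\frac{d}{dt}\log|z-z'|^2=-2\eta-\re\bar h(z+z')$.
Together with \eqref{eq:q}, this gives
\begin{align*}
\frac{d}{dt}\log\frac{|z-z'|^2}{qq'}\le-2\eta\,.
\end{align*}
The image of the disk under $\Phi_t$ then has diameter at most $2c(\eta)^{-1}e^{-\eta(t-1)}$.
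Hence the limit exists, uniformly in $x$ and locally uniformly in $\zeta$, and (i) and (ii) hold.
Variation of constants gives
\begin{align}\label{eq:duh}
m(x,\zeta)=\frac12\int_0^\infty e^{\ii\zeta s}\,(h-\bar hm^2)(T_{-s}x)\,ds\,,
\end{align}
which implies (iii).
\end{proof}

\subsection{Entrained and free oscillators}
Let $m(x,\omega)=\lim_{\eta\downarrow0}m(x,\omega+\ii\eta)$.
By Fubini's theorem, for almost every $\omega$ this limit exists $\mu$-almost everywhere.
The set where it exists is invariant, and on it $m(T_tx,\omega)$ solves \eqref{eq:ric}.
We define
\begin{align*}
F(\zeta)&=\int\bar h\,m(\cdot,\zeta)\,d\mu\,, & \gamma(\omega)&=\re F(\omega)\,, & \Omega(\omega)&=\omega-\im F(\omega)\,.
\end{align*}
For $|m|<1$, let $P_m$ be the probability measure on the circle whose density is the Poisson kernel $(1-|m|^2)/|z-m|^2$.
For $|m|=1$, let $P_m=\delta_m$.
A disk automorphism $\Phi$ sends $P_m$ to $P_{\Phi(m)}$, so that
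\begin{align}\label{eq:hat}
\hat\mu(dx,dz)=\mu(dx)\,P_{m(x,\omega)}(dz)
\end{align}
is invariant under the flow $(x,z)\mapsto(T_tx,\Phi_t^{x,\omega}(z))$ on $X\times\mathbb S^1$.

\begin{definition}
Suppose that $m(\cdot,\omega)$ exists almost everywhere.
The frequency $\omega$ is \emph{entrained} if $|m|=1$ almost everywhere and $\gamma(\omega)>0$.
It is \emph{free} if $|m|<1$ almost everywhere, $\gamma(\omega)=0$, and $\hat\mu$ is ergodic.
\end{definition}

In the entrained case $\hat\mu$ is carried by an invariant graph over $X$, so it is ergodic as well.

\begin{lemma}\label{lem:dich}
For any drive, almost every $\omega$ is entrained or free.
\end{lemma}

\begin{proof}
{\it Step 1, mean frequency.}
For real $\omega$, the function $z\mapsto\int_0^t(\ii\omega-\bar h\Phi_s(z))\,ds$ is a continuous logarithm of $\Phi_t'$ on the closed disk.
As $\Phi_t'(z)=c(1-wz)^{-2}$ with $|w|<1$, its imaginary part varies by at most $2\pi$ over the disk.
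On the circle, this imaginary part is $\theta(t)-\theta(0)$.
At $z=m(x,\omega)$, it is $\Omega(\omega)t+o(t)$ by Birkhoff's theorem.
So for almost every $x$, all solutions on the circle have mean frequency $\Omega(\omega)$.
By comparison of scalar equations, $\Omega$ is nondecreasing on its domain of definition.

{\it Step 2, Kotani's dichotomy.}
By Step 1, $\im F(\omega+\delta)-\im F(\omega)\le\delta$ for $\delta>0$ and almost every $\omega$.
The Poisson formula gives $\im F'\le1$ in the half-plane.
Thus $F'$ is bounded on the segment $\omega+\ii(0,1]$ for almost every $\omega$.
On the other hand, $\log(1-|m|^2)$ is bounded and stationary for $\eta>0$, so \eqref{eq:q} implies
\begin{align}\label{eq:kot}
\re F(\zeta)=2\eta\int\frac{|m|^2}{1-|m|^2}\,d\mu\ge0\,.
\end{align}
For almost every $\omega$ with $\gamma(\omega)=0$, the left-hand side is $O(\eta)$, and Fatou's lemma gives $|m(\cdot,\omega)|<1$ almost everywhere.

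Conversely, the set $\{|m(\cdot,\omega)|<1\}$ is invariant, so it has measure $0$ or $1$.
If it has measure $1$, then \eqref{eq:q} gives
\begin{align}\label{eq:temp}
\log\big(1-|m(T_tx,\omega)|^2\big)=-\gamma(\omega)t+o(t)
\end{align}
almost everywhere, and Poincar\'e recurrence forces $\gamma(\omega)=0$.
Hence $\omega$ is entrained whenever $\gamma(\omega)>0$.

{\it Step 3, ergodicity.}
Let $Z$ be the set of $\omega$ for which $|m|<1$ almost everywhere.
For $\omega\in Z$, use the coordinate $\xi=(z-m)/(1-\bar mz)$.
Then $\hat\mu$ is the product of $\mu$ and Lebesgue measure, and the flow is $(x,\xi)\mapsto(T_tx,c_t(x,\omega)\xi)$ with $|c_t|=1$.
Fix $k\ge1$ and define unitary operators on $L^2(X\times Z)$ by
\begin{align*}
U_tf(x,\omega)=c_t(x,\omega)^kf(T_tx,\omega)\,.
\end{align*}
We claim that $U_t\to0$ weakly as $t\to\infty$.

Write $y_t=\Phi_t^{x,\zeta}(1)$ and $m_t=m(T_tx,\zeta)$, and let $W_{t,j}=(y_t-m_t)^ky_t^j$ for $j\geq0$.
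These functions are holomorphic in $\zeta$ and bounded by $2^k$.
By Lemma~\ref{lem:weyl}(ii),
\begin{align*}
\sup_x\Big|\int_\R W_{t,j}(x,\omega)\,p(\omega)\,d\omega\Big|\longrightarrow0
\end{align*}
when $p$ is a Poisson kernel of the half-plane.
These kernels span a dense subspace of $L^1(\R)$, so the same holds for all $p\in L^1(\R)$.
Consequently
\begin{align}\label{eq:weak}
\iint W_{t,j}(x,\omega)\,f(T_tx,\omega)\,g(x,\omega)\,d\mu\,d\omega\longrightarrow0
\end{align}
when $f,g\in L^2(X\times Z)$ are each a product of a function of $x$ and a function of $\omega$.
By density, \eqref{eq:weak} holds for all $f,g\in L^2(X\times Z)$.
On $X\times Z$, with the unimodular function $\xi_0=(1-m)/(1-\bar m)$, we have
\begin{align*}
c_t^k\,\xi_0^k=\Big(\frac{y_t-m_t}{1-\bar m_ty_t}\Big)^k=\sum_{j\ge0}\binom{k+j-1}{j}\,\bar m_t^{\,j}\,W_{t,j}\,.
\end{align*}
If $f$ is supported in $\{|m|\le1-\delta\}$, this series converges uniformly on the set where $f(T_tx,\omega)\ne0$, at a rate independent of $t$.
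Applying \eqref{eq:weak} to $\bar m^jf$ and $\xi_0^{-k}\bar g$ gives $\langle U_tf,g\rangle\to0$.
Such $f$ are dense, which proves the claim.

For fixed $\omega$, let $\Pi_\omega$ be the orthogonal projection of $L^2(X)$ on the vectors fixed by $U_1$.
For $f\in L^2(X)$ and bounded measurable $B\subset Z$, the mean ergodic theorem yields
\begin{align*}
\int_B\|\Pi_\omega f\|^2d\omega=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\langle U_t(f1_B),f1_B\rangle=0\,.
\end{align*}
By separability, for almost every $\omega\in Z$ we have $\Pi_\omega=0$ for all $k\ge1$.
For such $\omega$, let $\sum_kf_k(x)\xi^k$ be a real invariant function in $L^2(\hat\mu)$.
Invariance means that $f_k=c_t^k\,f_k\circ T_t$.
So $f_k=0$ for $k\ne0$, and $f_0$ is constant because $\mu$ is ergodic.
\end{proof}

\subsection{Transient inputs}
In a network, the measure of the drive is usually singular, and the actual input is only asymptotic to a typical one.
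A free oscillator never forgets such a transient.
We show that the transient only changes its effective initial phase, by a diffeomorphism.

\begin{lemma}\label{lem:track}
Let $\omega$ be entrained or free, and let $G$ be a Borel set with $\hat\mu(G)=1$.
There is a Borel set $G'\subset X$ with $\mu(G')=1$ and the following property.
If $x\in G'$ and $\tilde h(t)$ is continuous and asymptotic to $h(T_tx)$, then for almost every initial phase, the solution with input $\tilde h$ is asymptotic to $\Phi_t^{x,\omega}(z)$ for some $z$ with $(x,z)\in G$.
\end{lemma}

\begin{proof}
Write $m_t=m(T_tx,\omega)$ and $b(t)=\re(\bar h(T_tx)m_t)$.
Let $G'$ be the set of $x$ such that $m_0$ exists, has the modulus prescribed by the case at hand, and satisfies
\begin{align*}
P_{m_0}\{z:(x,z)\in G\}=1\,,\qquad \int_0^tb=\gamma t+o(t)\,.
\end{align*}
Fix $x\in G'$ and $\varepsilon>0$ with $\tilde h-h=O(e^{-\varepsilon t})$.

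{\it Free case.}
Let $B(m)=(1-|m|^2)^{-1/2}\left(\begin{smallmatrix}1&m\\ \bar m&1\end{smallmatrix}\right)$.
The matrix $B(m_t)^{-1}Y_tB(m_0)\in SU(1,1)$ fixes the center of the disk, so it is unitary.
By \eqref{eq:temp}, $\|Y_t^{\pm1}\|=e^{o(t)}$.
Let $\tilde Y_t$ solve \eqref{eq:lin} with input $\tilde h$.
Then $M_t=Y_t^{-1}\tilde Y_t$ solves a linear equation whose coefficient is $O(e^{-\varepsilon t/2})$.
It therefore converges exponentially to some $M\in SU(1,1)$.
The Lipschitz constant of $\Phi_t$ on the circle is $\|Y_t\|^2=e^{o(t)}$.
Hence the perturbed solution $\Phi_t(M_tz)$ is asymptotic to $\Phi_t(Mz)$.
Since $M$ is a diffeomorphism of the circle and $P_{m_0}$ is equivalent to Lebesgue measure, $(x,Mz)\in G$ for almost every $z$.

{\it Entrained case.}
Here $(x,m_0)\in G$, and we may assume $\varepsilon<\gamma$.
Writing a perturbed solution as $m_te^{\ii u}$, we get
\begin{align*}
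\dot u=-bu+O(u^2+e^{-\varepsilon t})\,.
\end{align*}
For $t_0$ large and $t\ge s\ge t_0$, we have $\int_s^tb\ge\varepsilon(t-s)-\varepsilon t/4$.
Take $u(t_0)=0$.
As long as $|u(s)|\le e^{-\varepsilon s/2}$ on $[t_0,t]$, variation of constants gives $|u(t)|\le Cte^{-3\varepsilon t/4}$, with $C$ independent of $t_0$.
If $t_0$ is large enough, the bound thus persists forever.
This produces one perturbed solution $\theta_*$ with $e^{\ii\theta_*}$ asymptotic to $m_t$, which we extend back to $t=0$.

Write $\tilde he^{-\ii\theta_*}=\tilde b+\ii\tilde c$, so that $\Gamma(t)=\int_0^t\tilde b=\gamma t+o(t)$.
For any other perturbed solution $\theta$, the function $v=\cot((\theta-\theta_*)/2)$ solves $\dot v=\tilde bv+\tilde c$.
Hence
\begin{align*}
v(t)=e^{\Gamma(t)}\Big(v(0)+\int_0^te^{-\Gamma}\tilde c\,ds\Big)\,.
\end{align*}
The integral converges, so $|v|$ grows exponentially for all values of $v(0)$ but one.
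All perturbed solutions but one are then asymptotic to $m_t$.
\end{proof}

\subsection{Time reversal}
Let $m^+$ be the function given by Lemma~\ref{lem:weyl} for the flow $T_{-t}$ and the input $-\bar h$.
It depends only on the future input $(h(T_tx))_{t\ge0}$.
Part (i) below is Kotani's reflectionless property, and part (ii) adapts the trace formula argument of \cite{Cra}.

\begin{lemma}\label{lem:refl}
(i) For $\mu$-almost every $x$, we have $m^+(x,\omega)=\overline{m(x,\omega)}$ for almost every free $\omega$.

(ii) The set $S$ of entrained frequencies has Lebesgue measure $|S|\ge2\|h\|_{L^\infty(\mu)}$.
\end{lemma}

\begin{proof}
{\it (i)} For real $\omega$, the function $\overline{m^+(T_tx,\omega)}$ solves \eqref{eq:ric}.
If $\omega$ is free, its $\xi$-coordinate $g(x)$ thus satisfies $g\circ T_t=c_tg$.
The function $\bar g(x)\xi$ is then invariant and has mean zero, so it vanishes by ergodicity.
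Hence $g=0$, and Fubini's theorem concludes.

{\it (ii)} Take $x$ as in (i), and choose $|c|=1$ with $ch(x)=\ii|h(x)|$.
The function of $\zeta$
\begin{align*}
Q=\frac12\Big(\frac{1+cm}{1-cm}+\frac{1+\bar cm^+}{1-\bar cm^+}\Big)
\end{align*}
has positive real part, and its boundary values are positive almost everywhere outside $S$.
The Poisson formula gives $|\arg Q(\ii\eta)|\le|S|/(2\eta)$.
By Lemma~\ref{lem:weyl}(iii), $\eta\arg Q(\ii\eta)\to|h(x)|$.
\end{proof}

\section{Oriented acyclic networks}\label{sec:acyclic}
We now add oscillators one at a time.
To cover noisy leaders and leading cycles with the same argument, we allow external inputs.

\subsection{Invariant measure}
Let $T_t$ be a continuous flow on a Polish space $X_0$, with an ergodic probability measure $\mu_0$.
Let $g_1,\dots,g_N$ be bounded continuous complex functions on $X_0$.
Consider $N$ oscillators obeying \eqref{eq:local} with
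\begin{align}\label{eq:ext}
h_k=g_k(T_tx)+\sum_{j<k}a_{kj}z_j\,.
\end{align}
The first $k$ of them define a flow on $X_k=X_0\times\T^k$.
Starting from the empty vector, we call $(\omega_1,\dots,\omega_k)$ \emph{admissible} if $(\omega_1,\dots,\omega_{k-1})$ is admissible and $\omega_k$ is entrained or free for the drive $(X_{k-1},\mu_{k-1},h_k)$.
We then let $\mu_k=\hat\mu_{k-1}$, as in \eqref{eq:hat}.
This is an ergodic measure on $X_k$.
We write $m_k$ and $\gamma_k$ for the associated quantities $m$ and $\gamma$.

\begin{proposition}\label{prop:tower}
(i) Almost every $\bm\omega\in\R^N$ is admissible.

(ii) Let $\bm\omega$ be admissible and let $G$ be a Borel set with $\mu_N(G)=1$.
There is a Borel set $G_0$ with $\mu_0(G_0)=1$ and the following property.
Let $x\in G_0$, and replace each $g_k(T_tx)$ by a continuous function asymptotic to it.
Then almost every solution of the modified system is asymptotic to a solution of the unmodified system starting from some $(x,\bm\vartheta)\in G$.
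\end{proposition}

\begin{proof}
We argue by induction on $N$.
We prove in addition that the admissible set is Borel, and that $\mu_N$ is a Borel function of $\bm\omega$.

{\it Base case, $N=0$.} Take $G_0=G$.

{\it Induction step, (i).}
For $\eta>0$, the limit in Lemma~\ref{lem:weyl} is uniform in $(\omega_1,\dots,\omega_{N-1})$, so $m_N$ is jointly continuous in all its variables.
Its boundary values are then jointly Borel, and so are $\gamma_N$ and $\hat\mu_{N-1}$.
Ergodicity is also a Borel condition.
Indeed, it amounts to the convergence in $L^2$ of time averages to space averages, for a fixed countable family of bounded continuous functions that is dense in $L^2$ of every Borel probability measure.
The admissible set is therefore Borel.
It has full measure by Lemma~\ref{lem:dich} and Fubini's theorem.

{\it Induction step, (ii).}
Lemma~\ref{lem:track} associates with $G$ a set $G'\subset X_{N-1}$, and the induction hypothesis associates with $G'$ a set $G_0$.
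Fix $x\in G_0$ and the modified inputs.
For almost all initial phases of the first $N-1$ oscillators, their motion is asymptotic to a trajectory starting in $G'$.
The input of oscillator $N$ is then asymptotic to $h_N$ along that trajectory.
Lemma~\ref{lem:track} gives the conclusion for almost every $\theta_N(0)$.
Finally, the set of initial phases satisfying the conclusion is the projection of a Borel set.
It is thus Lebesgue measurable, and Fubini's theorem applies.
\end{proof}

\subsection{Almost global attraction}
\begin{theorem}\label{thm:main}
Consider \eqref{eq:main} on an acyclic oriented graph with arbitrary real weights.
For almost every $\bm\omega\in\R^n$, there is a unique ergodic, almost globally attracting probability measure $\mu$.
The following statements hold for almost every initial condition.

(i) For every continuous $f\colon\T^n\to\R$, we have $\frac1t\int_0^tf(\bm\theta(s))\,ds\to\int f\,d\mu$.

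(ii) All mean frequencies exist, and $\Omega_i=\omega_i-\int\im(\bar h_iz_i)\,d\mu$.

(iii) The Lyapunov exponents exist and equal $-\gamma_1,\dots,-\gamma_n$, where $\gamma_i=\int\re(\bar h_iz_i)\,d\mu\ge0$.

\noindent
Furthermore, if $\gamma_i>0$, then $\theta_i$ is $\mu$-almost surely a measurable function of $\theta_1,\dots,\theta_{i-1}$.
If $\gamma_i=0$, its conditional density given these phases is a Poisson kernel.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:tower} with $X_0$ a point, $N=n$ and $g_k=0$, so that leaders are oscillators with zero input.
The measure $\mu=\mu_n$ is ergodic and almost globally attracting.
The last assertions follow from \eqref{eq:hat}.

By Birkhoff's theorem, the set $G$ of points satisfying (i) has $\mu(G)=1$.
Asymptotic trajectories have the same time averages.
This proves (i) and the uniqueness of $\mu$, and (ii) follows from (i) and \eqref{eq:local}.

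The Jacobian of \eqref{eq:main} is bounded and lower triangular, with diagonal entries $-\re(\bar h_iz_i)$.
By (i) and the identity $\int z\,dP_m=m$, their time averages converge to $-\gamma_i$.
Lyapunov's criterion \cite{BP} states that a bounded triangular system whose diagonal entries have time averages is regular, with these averages as exponents.
This proves (iii).
\end{proof}

In particular, the partition of the network into clusters of equal mean frequency is the same for almost all initial conditions.
Lemma~\ref{lem:refl}(ii) bounds from below the range of frequencies over which an oscillator is entrained.

\begin{corollary}
For almost every $(\omega_1,\dots,\omega_{i-1})$, the set of $\omega_i$ with $\gamma_i>0$ has measure at least $2\|r_i\|_{L^\infty(\mu_{i-1})}$.
If all children of $i$ are leaders, this bound is $2d_i^{\rm out}$.
\end{corollary}

The second statement holds because leaders with rationally independent frequencies are equidistributed.
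The bound is attained when the only child of $i$ is a leader.

\begin{remark}
Leaders with identical natural frequencies, as in \cite{DJD}, are also covered.
Fix their initial phases, pass to their rotating frame, and treat them as constant inputs $g_k$.
Theorem~\ref{thm:main} then holds for the system of followers, for almost all of their natural frequencies, with the same proof.
\end{remark}

\subsection{Noisy leaders}
Suppose now that the phases of the $\ell$ leaders form a stationary process $\beta(t)\in\T^\ell$, $t\in\R$, with continuous paths.
Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(\beta(s))_{s\le t}$.
We call the leaders \emph{noisy} if $\bigcap_t\mathcal F_t$ is trivial and $\beta(0)$ has a density.
An example is given by independent stationary phase diffusions, with any drifts and arbitrarily small positive diffusion constants.
The followers obey \eqref{eq:main} and receive no noise of their own.

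\begin{theorem}\label{thm:noise}
Consider an acyclic oriented graph with arbitrary real weights and noisy leaders.
For almost all natural frequencies of the followers, there is a measurable function $\sigma$ of the past $(\beta(s))_{s\le0}$ with the following property.
Almost surely, for almost all initial phases, the state of the followers is asymptotic to $\sigma(\beta(t+\cdot))$, and all their Lyapunov exponents are strictly negative.
\end{theorem}

\begin{proof}
Take $X_0=C(\R,\T^\ell)$ with the shift flow, and let $\mu_0$ be the law of $\beta$.
It is ergodic, because its remote past is trivial.
Number the followers $1,\dots,N$, and let $g_k$ be the contribution of the leaders to $h_k$.
We prove by induction on $k$ that, for almost every $(\omega_1,\dots,\omega_{k-1})$,

(a) $h_k$ is not $\mu_{k-1}$-almost surely constant;

(b) almost every $\omega_k$ is entrained.

\noindent
Assume this for all smaller indices, which is no assumption if $k=1$.
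Then $\mu_{k-1}$ is carried by the invariant graph of a map $\sigma_{k-1}\colon X_0\to\T^{k-1}$.
This map is $\mathcal F_0$-measurable, because each $m_j$ depends only on the past of its input.

{\it Proof of (a).}
If all children of $k$ are leaders, $h_k$ is a nonconstant trigonometric polynomial in $\beta(0)$, which has a density, and (a) follows.
Otherwise, let $j$ be the last follower among the children of $k$, and fix typical $\omega_1,\dots,\omega_{j-1}$.
Almost surely, $h_k=R(x)+a_{kj}m_j(x,\omega_j)$ with $x\in X_{j-1}$, where neither $R$ nor $\mu_{j-1}$ depends on $\omega_j$.
Suppose that this is almost surely constant for a set of $\omega_j$ of positive measure.
Then for almost every pair $(x,x')$, the function $m_j(x,\cdot)-m_j(x',\cdot)$ has constant boundary values on a set of positive measure.
It is therefore constant.
By Lemma~\ref{lem:weyl}(iii), it is zero and $h_j(x)=h_j(x')$.
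This contradicts (a) for $j$.

{\it Proof of (b).}
We follow Kotani's determinism argument.
Suppose that the free frequencies of oscillator $k$ have positive measure.
Let $\beta$ and $\beta'$ have law $\mu_0$, coincide on $(-\infty,0]$, and be conditionally independent given this common past.
The points $x=(\beta,\sigma_{k-1}(\beta))$ and $x'=(\beta',\sigma_{k-1}(\beta'))$ have law $\mu_{k-1}$ and the same past input.
Thus $m_k(x,\cdot)=m_k(x',\cdot)$.
By Lemma~\ref{lem:refl}(i), the functions $m_k^+(x,\cdot)$ and $m_k^+(x',\cdot)$ almost surely have the same boundary values on a set of positive measure, so they coincide.
Proposition~\ref{prop:bm} then gives $h_k(T_tx)=h_k(T_tx')$ for all $t\ge0$.

By conditional independence, $h_k(T_tx)$ is $\mathcal F_0$-measurable, up to null sets.
By stationarity, $h_k(x)$ is $\mathcal F_{-t}$-measurable for every $t$.
It is then constant, which contradicts (a).

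For almost all frequencies, we have shown that every $\gamma_k$ is positive and that $\mu_N$ is carried by the graph of $\sigma=\sigma_N$.
Apply Proposition~\ref{prop:tower}(ii) to the set of points of this graph at which the time averages of $\re(\bar h_kz_k)$ equal $\gamma_k$.
This gives the convergence, and the exponents are obtained as in Theorem~\ref{thm:main}.
\end{proof}

\section{Tightness of the results}\label{sec:tight}
\subsection{Exceptional frequencies}
At the boundary of the locking range, convergence is slower than exponential \cite[sect.~2.3]{DJD}.
We use this to show that Theorem~\ref{thm:main} fails for some frequency vectors.

\begin{example}
Let $n=5$, with $a_{21}=a_{31}=a_{32}=a_{53}=a_{54}=1$ and all other weights zero.
Let $\bm\omega=(0,1,\sqrt3,1,W)$ with $W$ large.
We claim that $\Omega_5$ does not exist when $\theta_2(0)-\theta_1(0)\neq\pi/2$ modulo $2\pi$.

We may take $\theta_1=0$.
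The function $\cot(\pi/4-\theta_2/2)$ has derivative $1$, so $r_3^2=2+4/t+O(t^{-2})$ and $\dot h_3=O(t^{-2})$.
For large $t$, put $\kappa=(3-r_3^2)^{1/2}$ and $w=\ii h_3/(\sqrt3+\kappa)$.
With $h_3$ frozen, $w$ is a fixed point of \eqref{eq:local} with eigenvalue $\ii\kappa$.
Hence $e^{\ii\chi}=(z_3-w)/(1-\bar wz_3)$ satisfies
\begin{align*}
\dot\chi=\kappa+O(|\dot w|)=1-2/t+O(t^{-2})\,,\qquad \chi=t-2\log t+c+o(1)\,.
\end{align*}
Denote the average over $[0,t]$ by $\langle\cdot\rangle_t$.
Expand $z_3=w+(1-|w|^2)\sum_{k\ge1}(-\bar w)^{k-1}e^{\ii k\chi}$, where $w$ converges to some $w_\infty$ of modulus $\sqrt2/(1+\sqrt3)$.
Only the term $k=1$ contributes to $\langle z_3\bar z_4\rangle_t$ in the limit, and
\begin{align}\label{eq:osc}
\langle r_5^2\rangle_t=2+\tfrac{2}{\sqrt5}\big(1-|w_\infty|^2\big)\cos(2\log t+c')+o(1)\,.
\end{align}
The function $h_5$ and its first two derivatives are bounded by absolute constants.
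If $f$ and $\dot f$ are bounded, averaging the derivative of $fz_5^k$ gives $\langle fz_5^k\rangle_t=O(1/W)+o(1)$ for $k=1,2$.
Averaging the identity
\begin{align*}
\tfrac{d}{dt}(\bar h_5z_5)=\ii W\bar h_5z_5+\tfrac12r_5^2+\dot{\bar h}_5z_5-\tfrac12\bar h_5^2z_5^2
\end{align*}
then yields $\theta_5(t)/t=W-\langle r_5^2\rangle_t/(2W)+O(W^{-2})+o(1)$, with an absolute implied constant.
By \eqref{eq:osc}, this has no limit if $W$ is large.
\end{example}

\subsection{Strange nonchaotic attractors}
An entrained oscillator is a function of the preceding ones, so one might expect its mean frequency to be an integer combination of theirs.
This fails on a set of positive measure.
The proof combines a bound on spectral gaps with H\"older continuity, a strategy used for Schr\"odinger operators in \cite{LYZZ}.

\begin{theorem}\label{thm:sna}
Consider three leaders $1,2,3$ and one follower $4$.
There are positive weights $a_{41},a_{42},a_{43}$ and a set of $\bm\omega\in\R^4$ of positive measure for which $\gamma_4>0$ and $\Omega_4\notin\Z\omega_1+\Z\omega_2+\Z\omega_3$.
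For these $\bm\omega$, the measure $\mu$ is carried by the graph of a function $\T^3\to\mathbb S^1$ that is not almost everywhere equal to a continuous function.
\end{theorem}

\begin{proof}
A continuous invariant graph has the form $\theta_4=\sum_{j\le3}k_j\theta_j$ plus a periodic function, with $k_j\in\Z$.
The second assertion thus follows from the first.
With $\nu>0$, write
\begin{align}\label{eq:par}
(a_{41},a_{42},a_{43})&=\nu\,(K/2,K/2,\varepsilon)\,, & \bm\omega&=\omega_0(1,1,1,1)+\nu\,(1,-1,\alpha,\omega)\,.
\end{align}
After changing frame, and rescaling and shifting time, the follower has frequency $\omega$ and input $h=K\cos t+\varepsilon e^{\ii(x+\alpha t)}$, with $x\in\R/2\pi\Z$.
The drive is a linear flow on $\T^2$.
The phase is $\theta=2\arg p$, where $p\in\R^2$ solves the real form of \eqref{eq:lin},
\begin{align}\label{eq:real}
\dot p=\frac12\begin{pmatrix}\re h&\im h-\omega\\ \im h+\omega&-\re h\end{pmatrix}p\,.
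\end{align}
Let $A_l(x)$ be its fundamental matrix at time $2\pi l$, and let $\tau x=x+2\pi\alpha$.
Using the Hilbert--Schmidt norm, let $L(\omega)=\inf_l\frac1l\int\log\|A_l\|\frac{dx}{2\pi}$ be the Lyapunov exponent.

We have $\gamma=L/\pi$ for almost every $\omega$.
Indeed, in the free case the growth is subexponential.
In the entrained case, the identity $\frac{d}{dt}\log|p|=\frac12\re(\bar hz)$ exhibits a solution growing at rate $\gamma/2>0$.
We now fix $\alpha$ satisfying \eqref{eq:dc}, as almost every $\alpha$ does.

{\it Step 1, choice of parameters.}
Put $J=\frac12\int_0^{2\pi}e^{K\sin t}dt$, $\varepsilon=\lambda/J$ and $\omega=E/J$, with $\lambda\in[3,4]$ and $|E|\le8$.
The substitution $p=\mathrm{diag}(e^{K\sin(t)/2},e^{-K\sin(t)/2})\tilde p$ turns the matrix of \eqref{eq:real} into
\begin{align*}
\frac1{2J}\begin{pmatrix}\lambda\cos(x+\alpha t)&(\lambda\sin(x+\alpha t)-E)e^{-K\sin t}\\ (\lambda\sin(x+\alpha t)+E)e^{K\sin t}&-\lambda\cos(x+\alpha t)\end{pmatrix}.
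\end{align*}
As $K\to\infty$, the probability densities $e^{\pm K\sin t}/(2J)$ concentrate at $\pi/2$ and $3\pi/2$ respectively.
On each half-period, all entries but one tend to zero in $L^1$.
Hence, uniformly in $\lambda$, $E$ and $|\im x|\le1$,
\begin{align*}
A_1(x)\longrightarrow A^\infty(x)=\begin{pmatrix}1&-v_2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\v_1&1\end{pmatrix},
\end{align*}
where $v_1=E+\lambda\sin(x+\pi\alpha/2)$ and $v_2=E-\lambda\sin(x+3\pi\alpha/2)$.
This limit is a two-step almost Mathieu cocycle, to which Herman's argument \cite{Her} applies.
Namely, $e^{2\ii x}A^\infty$ is a polynomial in $e^{\ii x}$ whose constant term has spectral radius $\lambda^2/4$.
By subharmonicity, the exponent of $A^\infty$ is at least $\log(9/4)$.
By Theorem~\ref{thm:dk} and compactness, $L\ge1/2$ for all large $K$ and all the above $\lambda,E$.

For $E=\pm7$, the numbers $v_1,v_2$ have the same sign and modulus at least $3$.
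So $A^\infty$ maps the cone $\{|p_2|\le p_1\}$ strictly inside its opposite, and so does $A_1$ for large $K$.
Along a solution starting in this cone, $p_1$ vanishes in every period.
At these times $\theta\in\pi+2\pi\Z$, and $\dot\theta=\omega-\im h$ has the sign of $E$.
Thus $\Omega\ge1$ at $E=7$ and $\Omega\le-1$ at $E=-7$.

Fix such a $K$ and $\lambda$, and let $I=[-7/J,7/J]$.
Constants below may depend on $K,\lambda,\alpha$.
By Theorem~\ref{thm:dk}, the boundary values $L/\pi$ of $\re F$ are H\"older continuous near $I$.
Harmonic conjugation preserves local H\"older continuity (Privalov's theorem \cite{Gar}), so $\Omega$ is H\"older continuous on $I$, with some exponent $\varrho>0$.

{\it Step 2, growth inside a plateau.}
Call \emph{plateau} a level set of $\Omega|_I$ with positive length.
Let $\omega$ be the center of a plateau of length at least $\delta$, with $\delta$ small.
By Theorem~\ref{thm:john}, there are stable and unstable lines, spanned by unit vectors $\mathbf s(x)$ and $\mathbf u(x)$, and $\|(\mathcal D_x-\omega)^{-1}\|\le2/\delta$.
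Let $p^s,p^u$ be the corresponding solutions.
For $t>t'$, the kernel of the resolvent is $\pm p^s(t)p^u(t')^{\sf T}/(2\det(p^u,p^s))$.
Applying it to $p^u1_{[t'-1,t']}$ and restricting the result to $[t,t+1]$ gives
\begin{align*}
|p^u(t')|\,|p^s(t)|\le e^D\,|\det(p^u,p^s)|\quad(t'\le t)\,,\qquad D=\log(C/\delta)\ge1\,.
\end{align*}
The determinant is constant in time.
It follows that $|\det(\mathbf u,\mathbf s)|\ge e^{-D}$, $|A_l\mathbf u|\ge e^{-D}$ and $|A_l\mathbf s|\le e^D$.
Consequently, $\phi_l=\log|A_l\mathbf u|$ satisfies $\phi_l\ge\log\|A_l\|-5D$.

We use the following consequence of Jensen's formula:
\begin{quote}
$(*)$ A $2\pi$-periodic entire function, bounded by $e^{Cl}$ for $|\im x|\le2\pi$ and of modulus at least $1$ at some real point, has $O(l)$ real zeros per period.
\end{quote}
The function $\|A_l\|^2$, being the sum of the squared entries, extends to an entire function with such a bound.
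Its derivative is thus either bounded by $1$ on $\R$, or has $O(l)$ zeros.
Since $0\le\log\|A_l\|\le Cl$, the total variation of $\log\|A_l\|$ is $O(l^2)$ in both cases.

Let $N$ be the denominator of a convergent of $\alpha$.
The Denjoy--Koksma inequality states that a Birkhoff sum of length $N$ differs from its mean by at most the total variation of the summand.
As $\phi_l=\sum_{j<l}\phi_1\circ\tau^j$ with $|\phi_1|\le C$, we obtain
\begin{align*}
l\,\phi_N(x)+Cl^2\ \ge\ \sum_{j<N}\phi_l(\tau^jx)\ \ge\ Nl/2-Cl^2-5DN\,.
\end{align*}
With $l=\lceil20D\rceil$, this gives $\phi_N\ge N/4-CD$.
By \eqref{eq:dc}, we can choose $N$ with $D\le N=O(D^2)$ such that $\phi_N(x)\ge3D$ for every $x$.

{\it Step 3, number of plateaus.}
Let $k$ be the degree of $x\mapsto\R\mathbf s(x)$, as a map to the projective line.
Let $R(x)=|A_N(x)(1,0)^{\sf T}|^2$.
Where $\mathbf s(x)$ is horizontal, $R\le e^{2D}$.
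Where it is vertical, $R\ge(e^{3D}-e^D)^2\ge4e^{2D}$.
Thus $R-2e^{2D}$ has at least $2|k|$ zeros, and $(*)$ gives $|k|=O(D^2)$.
Following a solution along the invariant line field $\mathbf s$ shows that $\Omega(\omega)\in k\alpha+\Z$.
Since $\Omega$ is bounded on $I$, there are $O(\log^2(1/\delta))$ plateaus of length at least $\delta$.

{\it Step 4, positive measure.}
Suppose that the plateaus have full measure in $I$, and remove those of length at least $\delta$.
There remain $O(\log^2(1/\delta))$ intervals.
Summing the bound of Step 3 over dyadic scales shows that their total length is $O(\delta^{1/2})$.
The increment of $\Omega$ over $I$ is then $O(\delta^{\varrho/2}\log^2(1/\delta))$.
This tends to zero with $\delta$, contradicting Step 1.

The complement of the plateaus thus has positive measure, and $\Omega$ is injective on it.
Hence $\Omega\notin\Z+\alpha\Z$ for a set of $\omega\in I$ of positive measure.
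For each such $\omega$ and each $\nu$, the number $\Omega_4=\omega_0+\nu\Omega$ lies in $\Z\omega_1+\Z\omega_2+\Z\omega_3$ for only countably many $\omega_0$.
Also, $\gamma_4=\nu L/\pi>0$ whenever $\bm\omega$ is admissible.

All this holds for almost every $\alpha$, all large $K$ and all $\lambda\in[3,4]$.
The functions $L$ and $\Omega$ are Borel in all parameters, and \eqref{eq:par} is a diffeomorphism from $(K,\varepsilon,\nu,\omega_0,\alpha,\omega)$ to $(a_{41},a_{43},\bm\omega)$.
Fubini's theorem provides the weights.
\end{proof}

\section{Networks with cycles}\label{sec:cycles}
\subsection{Leading cycles}
As in \cite{DJD}, a \emph{leading component} is a subgraph with no outgoing edge, such as a leader or a leading cycle.
Leading components that settle at different frequencies prevent synchronization.
The oscillators that they drive can nevertheless be described.

\begin{corollary}
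Suppose that a graph becomes acyclic after removing $p$ disjoint leading components.
Fix the natural frequencies in these components, and choose in each a synchronous state that is exponentially stable up to rotation.
Assume that the $p$ synchronization frequencies are rationally independent in some rotating frame, which is automatic for $p=1$.
Then, for almost all natural frequencies of the other vertices, all mean frequencies exist and are constant almost everywhere on the set of initial conditions leading to the chosen states.
\end{corollary}

\begin{proof}
Work in the given frame.
Let $X_0=\T^p$ carry the linear flow of the synchronization frequencies and the Haar measure, which is ergodic.
Each initial condition in the product of the basins has an asymptotic phase $x\in X_0$, and produces inputs asymptotic to those of the synchronous motion with phase $x$.
The asymptotic phase commutes with separate rotations of the components.
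It therefore sends Lebesgue measure to a multiple of Haar measure, so that $x\in G_0$ almost surely in Proposition~\ref{prop:tower}(ii).
We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Characterization of acyclic graphs}
\begin{theorem}
An oriented graph is acyclic if and only if, for all nonzero real edge weights and almost all natural frequencies, the mean frequencies exist and are the same for almost all initial conditions.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}.
For the other, consider a cycle through distinct vertices $1,\dots,p$, where $p\ge3$.
Set $a_{i,i+1}=1$ for $i<p$ and $a_{p1}=-1$.
First let all other weights and $\omega_1,\dots,\omega_p$ vanish.
Put $x_i=\theta_{i+1}-\theta_i$ for $i<p$ and $x_p=\theta_1-\theta_p+\pi$.
With indices modulo $p$,
\begin{align*}
\dot\theta_i&=\sin x_i\,, & \dot x_i&=\sin x_{i+1}-\sin x_i\,, & \sum_ix_i&=\pi\pmod{2\pi}\,.
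\end{align*}
The states $x_i\equiv\pi/p$ and $x_i\equiv-\pi/p$ are equilibria.
Their eigenvalues $\cos(\pi/p)(e^{2\pi\ii k/p}-1)$, $1\le k<p$, have negative real parts.
Each has a small trapping neighborhood, given by a quadratic Lyapunov function, and $\dot\theta_1>c>0$ on one while $\dot\theta_1<-c$ on the other.
These strict inequalities persist when the other weights and $\omega_1,\dots,\omega_p$ are small, whatever the other oscillators do.
For an open set of frequency vectors, we thus obtain two open sets of initial conditions on which $\Omega_1$ cannot take a common value.
\end{proof}

\section{Conclusion}
We showed that the uniqueness of the attractor of an acyclic Kuramoto network survives the loss of synchronization.
For all weights and almost all natural frequencies, one ergodic measure describes almost all trajectories, and each oscillator is either entrained or free.
With noisy leaders, all followers are entrained for almost all natural frequencies, so that reliability has no coupling threshold.
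In the noiseless model, the restrictions to almost all frequencies and to measurable graphs are both necessary.

We do not know whether the attracting measure of a noiseless network is, for almost all frequencies, measurably isomorphic to a linear flow on a torus.
Our proof only presents it as a tower of ergodic circle extensions.

\appendix
\section{Results on Dirac systems}
The first statement is a form of the Borg--Marchenko uniqueness theorem \cite{CG}.
We include a proof in our notation.

\begin{proposition}\label{prop:bm}
The function $m(x,\cdot)$ of Lemma~\ref{lem:weyl} determines the past input $(h(T_tx))_{t\le0}$.
\end{proposition}

\begin{proof}
Let $h(t),\tilde h(t)$ be two past inputs, whose solutions $m(t,\zeta),\tilde m(t,\zeta)$ agree at $t=0$ for all $\zeta$.
Let $\|\cdot\|$ be the $L^2$ norm on the line $\im\zeta=\eta\ge3H^2$.
In \eqref{eq:duh}, the linear term has norm $O(\eta^{-1/2})$ by Plancherel's theorem.
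On any bounded segment of the line, the norm of the other term is at most $H/(2\eta)$ times the supremum over $t$ of the norm of $m(t)$.
Hence $\sup_t\|m(t)\|\le C\eta^{-1/2}$, and likewise for $\tilde m$.

Put $\Delta(s)=(h-\tilde h)(-s)$ and $V(s)=\exp\big(-\frac12\int_{-s}^0\bar h(m+\tilde m)\big)$.
Subtracting the two Riccati equations and integrating gives
\begin{align*}
0=\int_0^\infty e^{\ii\zeta s}\,V(s)\big(\Delta(s)-\bar\Delta(s)\,\tilde m(-s)^2\big)\,ds\,.
\end{align*}
The exponent in $V(s)$ has modulus at most $s$, so $\|V(s)-1\|+\|V(s)\tilde m(-s)^2\|\le Ce^{2s}\eta^{-1/2}$.
Plancherel's theorem and Minkowski's inequality yield
\begin{align*}
M:=\Big(\int_0^\infty e^{-2\eta s}|\Delta|^2ds\Big)^{1/2}\le C\eta^{-1/2}\int_0^\infty e^{-(\eta-2)s}|\Delta|\,ds\,.
\end{align*}
If $\Delta$ is not identically zero on some $[0,s_0]$, then $M\ge ce^{-\eta s_0}$.
The last integral is then $O(M)$, by the Cauchy--Schwarz inequality on $[0,s_0]$ and the boundedness of $\Delta$ beyond $s_0$.
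We get $0<M\le C\eta^{-1/2}M$, which is false for large $\eta$.
\end{proof}

The next two results are used only for Theorem~\ref{thm:sna}.
Equation~\eqref{eq:real} is the eigenvalue equation $\mathcal D_xp=\omega p$ of the self-adjoint operator on $L^2(\R,\mathbb C^2)$
\begin{align*}
\mathcal D_x=2\begin{pmatrix}0&1\\-1&0\end{pmatrix}\frac{d}{dt}+\begin{pmatrix}-\im h&\re h\\ \re h&\im h\end{pmatrix}.
\end{align*}

\begin{theorem}[Johnson and Moser \cite{JM}, Johnson \cite{Joh}]\label{thm:john}
For irrational $\alpha$, the mean frequency $\Omega(\omega)$ of \eqref{eq:real} exists for every $\omega$, is independent of $x$ and of the solution, and is continuous and nondecreasing.
If it is constant on an open interval, then this interval lies in the resolvent set of every $\mathcal D_x$.
For $\omega$ in the interval, there are two transverse continuous invariant line fields, along which solutions decay exponentially as $t\to+\infty$ and $t\to-\infty$ respectively.
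\end{theorem}

\begin{theorem}[Duarte and Klein {\cite[Theorems 1.1 and 1.3]{DK}}]\label{thm:dk}
Assume that, for some $c>0$,
\begin{align}\label{eq:dc}
\operatorname{dist}(k\alpha,\Z)\ge\frac{c}{k(\log k)^2}\,,\qquad k\ge2\,.
\end{align}
Consider the real analytic $SL(2,\R)$ cocycles over $x\mapsto x+2\pi\alpha$ that extend to a fixed complex strip, with the supremum norm on this strip.
The Lyapunov exponent is continuous on this space, and it is H\"older continuous near every cocycle where it is positive.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{AK} A. Avila and R. Krikorian, Monotonic cocycles, Invent. Math. 202 (2015).
\bibitem{BP} L. Barreira and Ya. Pesin, \emph{Lyapunov Exponents and Smooth Ergodic Theory}, AMS, 2002.
\bibitem{BOA} A. Bondeson, E. Ott and T. Antonsen, Quasiperiodically forced damped pendula and Schr\"odinger equations with quasiperiodic potentials: implications of their equivalence, Phys. Rev. Lett. 55 (1985).
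\bibitem{CG} S. Clark and F. Gesztesy, Weyl--Titchmarsh $M$-function asymptotics, local uniqueness results, trace formulas, and Borg-type theorems for Dirac operators, Trans. Amer. Math. Soc. 354 (2002).
\bibitem{Cra} W. Craig, The trace formula for Schr\"odinger operators on the line, Comm. Math. Phys. 126 (1989).
\bibitem{DJD} R. Delabays, P. Jacquod and F. D\"orfler, The Kuramoto model on oriented and signed graphs, arXiv:1807.11410.
\bibitem{DK} P. Duarte and S. Klein, Continuity of the Lyapunov exponents for quasiperiodic cocycles, arXiv:1305.7504.
\bibitem{Fur} H. Furstenberg, Strict ergodicity and transformation of the torus, Amer. J. Math. 83 (1961).
\bibitem{Gar} J. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{HL} S.-Y. Ha and Z. Li, Complete synchronization of Kuramoto oscillators with hierarchical leadership, Commun. Math. Sci. 12 (2014).
\bibitem{Her} M. Herman, Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2, Comment. Math. Helv. 58 (1983).
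\bibitem{Jae} T. J\"ager, Strange non-chaotic attractors in quasiperiodically forced circle maps, arXiv:0709.0269.
\bibitem{Joh} R. Johnson, Exponential dichotomy, rotation number, and linear differential operators with bounded coefficients, J. Differential Equations 61 (1986).
\bibitem{JM} R. Johnson and J. Moser, The rotation number for almost periodic potentials, Comm. Math. Phys. 84 (1982).
\bibitem{Kot} S. Kotani, Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators, in \emph{Stochastic Analysis}, North-Holland, 1984.
\bibitem{Kur} Y. Kuramoto, Self-entrainment of a population of coupled non-linear oscillators, Lecture Notes in Physics 39, Springer, 1975.
\bibitem{LYZZ} M. Leguil, J. You, Z. Zhao and Q. Zhou, Asymptotics of spectral gaps of quasi-periodic Schr\"odinger operators, arXiv:1712.04700.
\bibitem{LSY} K. Lin, E. Shea-Brown and L.-S. Young, Reliability of coupled oscillators II: larger networks, arXiv:0708.3063.
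\bibitem{MMS} S. Marvel, R. Mirollo and S. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action, Chaos 19 (2009).
\bibitem{OA} E. Ott and T. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos 18 (2008).
\bibitem{Pal} J. Palis, A global view of dynamics and a conjecture on the denseness of finitude of attractors, Ast\'erisque 261 (2000).
\bibitem{PMT} O. Popovych, Yu. Maistrenko and P. Tass, Phase chaos in coupled oscillators, Phys. Rev. E 71 (2005).
\bibitem{SSB} C. Sadel and H. Schulz-Baldes, Random Dirac operators with time reversal symmetry, arXiv:0902.1935.
\bibitem{Str} S. Strogatz, From Kuramoto to Crawford: exploring the onset of synchronization in populations of coupled oscillators, Physica D 143 (2000).
\bibitem{TT} J. Teramae and D. Tanaka, Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators, Phys. Rev. Lett. 93 (2004).
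\end{thebibliography}
\end{document}
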